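\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cV}{{\mathcal{V}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\heading}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}\medskip}
\newcommand{\eop}{{\hfill $\Box$}\medskip}


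\title{A short proof of the primal-dual criterion\\ for invariant cones of irreducible matrix families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mejstrik and Protasov proved that a finite irreducible family of real matrices has no common
invariant proper cone precisely when their Primal-Dual Algorithm halts. We give a short
self-contained proof of this theorem. Both implications come from one elementary alternative:
a nonzero convex cone preserved by an irreducible family either is the whole space or has a proper
closure. The minimal and maximal invariant cones, through which the original proof passes,
are no longer needed, and the theorem on their existence follows in a few lines.
As an application, we show that the existence of a common invariant cone is undecidable for
irreducible triples of integer matrices.
\end{abstract}

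\heading{1. Introduction}

Let $\cA$ be a nonempty family of real $d\times d$ matrices. It is {\em irreducible} if no subspace other
than $\{0\}$ and $\re^d$ is preserved by all its members. By an {\em invariant cone} of~$\cA$
we always mean a {\em proper} cone $K$ (closed, convex, with interior points, and with
$K\cap(-K)=\{0\}$) that every matrix of~$\cA$ maps into itself.

The Primal-Dual Algorithm of Mejstrik and Protasov~\cite{MP} starts from the right and left leading
eigenvectors of the arithmetic mean of a finite family~$\cA$. It follows their orbits under~$\cA$ and under the
transposed family, and stops when two vectors, one from each orbit, have a negative scalar product.
The main theorem on this algorithm \cite[Theorems~4 and~5]{MP} says that, for an irreducible
family, it halts if and only if there is no invariant cone. Our purpose is to prove that
theorem in a simpler way.
\smallskip

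\textbf{1.1. Motivation.} An invariant cone makes the tools of the Perron--Frobenius theory
available for a family of matrices, for instance in computing its lower spectral radius~\cite{GP}.
For general families, the existence of such a cone is undecidable~\cite{P10}. The theorem of Mejstrik
and Protasov shows that in the irreducible case a negative answer always has a finite certificate,
and tells where to look for it.
\smallskip

\textbf{1.2. What is known?} Cones preserved by one matrix are the subject of the classical
works~\cite{KR, V}; see also~\cite{BP}. Several special classes of families are treated in~\cite{RSS}.
For finite irreducible families, Protasov~\cite{P10} found a criterion in terms of the $L_1$-spectral radius.
Irreducible groups with an invariant cone were studied by Benoist~\cite{Ben}, and the smallest and largest
invariant multicones by Brundu and Zennaro~\cite{BZ}.

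The only proof of the primal-dual criterion that we know is the original one. It has four stages.
An analysis of the faces of an invariant cone places the leading eigenvector of the mean matrix in
its interior \cite[Theorem~1]{MP}. This gives a lemma on the intersection of two invariant
cones \cite[Lemma~1]{MP}. A compactness argument over all invariant cones then produces the minimal and
the maximal ones \cite[Theorem~2]{MP}. Finally, the criterion is derived from the duality of those
two cones and, in its version with a simplex, from Helly's theorem.
\smallskip

\textbf{1.3. The roadmap of the proof.} Lemma~\ref{l.alt} states the alternative mentioned in the
abstract. We apply it once for each implication. Let $\bv$ be a leading eigenvector of the mean matrix.
\begin{itemize}
\item If $\bv$ lies in an invariant cone $K$, then {\em the family also preserves $K+\re\bv$}.
This set contains a line, so it is~$\re^d$. Hence $\bv$ is interior to~$K$ and simple (Theorem~\ref{th.perron}).
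The two orbits then stay in $K$ and in its dual, and the algorithm runs forever.
\item If there is no invariant cone, then the conic hull of the orbit of~$\bv$ is~$\re^d$.
So the orbit leaves every half-space through the origin, and the algorithm halts.
\end{itemize}
Thus the first stage of the original proof shrinks to one identity, the second and third are dropped, and
Helly's theorem is not used. The complete proof occupies Sections~2 and~4, and the criterion itself is
Theorem~\ref{th.main}. As in~\cite{MP}, we use the Krein--Rutman theorem for one matrix;
its short proof is recalled in the Appendix.

Lemma~\ref{l.alt} is folklore, and irreducibility is used in the same manner at several points of~\cite{MP}.
The passage from ``interior'' to ``simple'' is classical \cite{V, BP} and also appears in~\cite{MP}.
Our contribution is the observation that the lemma applies to $K+\re\bv$, and the shorter route described above.

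The other two sections are not part of the proof. Section~3 recovers the minimal and maximal
cones of an irreducible family that has an invariant cone. Section~5 shows that the existence problem
remains undecidable for irreducible families, as expected in \cite[Section~1.3]{MP}.
The algorithms of~\cite{MP} for polyhedral cones are not considered here.
\smallskip

\textbf{1.4. Notation.} A {\em wedge} is a nonempty subset of $\re^d$ stable under addition and under
multiplication by nonnegative numbers. It need not be closed or pointed.
We write $\cone X$, $\co X$, $\inter X$, $\partial X$ and $\overline X$ for the smallest wedge containing~$X$,
the convex hull, the interior, the boundary and the closure. A family {\em preserves} $X$ if $AX\subset X$ for
each of its matrices~$A$.

The spectral radius of $A$ is $\rho(A)$. A {\em leading eigenvector} is a vector
$\bv\ne0$ with $A\bv=\rho(A)\bv$. It is {\em simple} if all leading eigenvectors are its multiples.
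The {\em mean matrix} of $\cA=\{A_1,\ldots,A_m\}$ is $\bar A=\frac1m\sum_{i=1}^m A_i$.

We use the following standard facts. A proper cone $K$ contains no affine line, and $K+\inter K\subset \inter K$.
Its dual $K^*=\{\by : (\by,\bx)\ge0 \text{ for all } \bx\in K\}$ is proper, $K^{**}=K$, and
$(\by,\bx)>0$ for $\by\in K^*\setminus\{0\}$, $\bx\in\inter K$.
If $\cA$ preserves~$K$, then the transposed family $\cA^T$ preserves~$K^*$. If $\cA$ is irreducible, then so is~$\cA^T$.

\heading{2. Wedges and leading eigenvectors}

We start with the alternative on which the whole argument rests.

\begin{lemma}\label{l.alt}
If an irreducible family $\cA$ preserves a wedge $W\ne\{0\}$, then either $W=\re^d$,
or $\overline W$ is an invariant cone of~$\cA$.
\end{lemma}
{\tt Proof.} The family preserves the subspaces $W-W$ and $\overline W\cap(-\overline W)$.
The first one is nonzero, so it equals~$\re^d$ and $W$ has interior points. If the second one is zero, then
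$\overline W$ is proper. Otherwise $\overline W=\re^d$, and the only dense convex subset of $\re^d$ is $\re^d$ itself.
\eop

\noindent\textbf{Theorem A} (Krein--Rutman~\cite{KR}; see the Appendix).
{\em A matrix that preserves a proper cone $K\subset\re^d$ has a leading eigenvector in~$K$.}
\medskip

The next statement is Theorem~1 of~\cite{MP}.

\begin{theorem}\label{th.perron}
Let $K$ be an invariant cone of an irreducible family $\cA=\{A_1,\ldots,A_m\}$.
Then $\bar A$ has a simple leading eigenvector in $\inter K$.
\end{theorem}
{\tt Proof.} By Theorem~A, the matrix $\bar A$ has leading eigenvectors in~$K$. Let $\bv$ be any of them.
The wedge $W=K+\re\bv$ is generated by $K$ and $-\bv$. The family preserves it, because
\begin{equation}\label{eq.key}
A_i(-\bv)\ =\ \sum_{k\ne i}A_k\bv\ -\ m\,\rho(\bar A)\,\bv\ \in\ K+\re\bv\,.
\end{equation}
Since $W$ contains a line, Lemma~\ref{l.alt} gives $W=\re^d$. Take $\be\in\inter K$. As $-\be\in W$,
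we have $t\bv\in\be+K\subset\inter K$ for some~$t$, and then for all larger~$t$. Hence $\bv\in\inter K$.
Thus no leading eigenvector of $\bar A$ lies on~$\partial K$.

Now let $\bu\in\re^d$ be any leading eigenvector of~$\bar A$. The line $\bv+\re\bu$ meets $K$ and is not contained
in it, so it meets~$\partial K$. All nonzero points of this line are leading eigenvectors.
Therefore it meets $\partial K$ at the origin, and $\bu$ is a multiple of~$\bv$.
\eop

\begin{remark}
{\em The largest subspace contained in $K+\re\bv$ is the span of the smallest face of $K$ containing~$\bv$.
Such subspaces (order ideals) are a standard tool for irreducible positive operators \cite{BP, S}.
The proof in~\cite{MP} works with the face itself and represents it as the intersection of~$K$ with a supporting
hyperplane. For a non-exposed face that step needs an adjustment. Identity~(\ref{eq.key}) needs no information on the boundary of~$K$.}
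\end{remark}

\heading{3. The extremal invariant cones}

Invariant cones come in pairs $\pm K$, so they are compared up to sign, as in~\cite{MP}.

\begin{defi}
An invariant cone is {\em minimal} if, for every invariant cone~$K$, it is contained in $K$ or in~$-K$.
It is {\em maximal} if, for every invariant cone~$K$, it contains $K$ or~$-K$.
\end{defi}

When they exist, these cones are unique up to sign and are denoted by $K_{\min}(\cA)$ and $K_{\max}(\cA)$.
Theorem~2 of~\cite{MP} can now be obtained by simply writing the minimal cone down. The family may be infinite here.

\begin{theorem}\label{th.minmax}
Let $\cA$ be an irreducible family with at least one invariant cone. Then $K_{\min}(\cA)$ and $K_{\max}(\cA)$ exist,
and $K_{\max}(\cA)=[K_{\min}(\cA^T)]^*$ up to sign.
\end{theorem}
{\tt Proof.} Choose a finite nonempty subfamily with the same linear span as~$\cA$. It is irreducible.
By Theorem~\ref{th.perron}, its mean matrix has a simple leading eigenvector~$\bv$, and each invariant cone of~$\cA$,
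taken with a suitable sign, contains~$\bv$. It then contains $\overline{\cone\cS\bv}$, where $\cS$ consists
of the identity and all products of matrices from~$\cA$. In particular, $\cone\cS\bv\ne\re^d$. By Lemma~\ref{l.alt},
$\overline{\cone\cS\bv}$ is an invariant cone, and so it is minimal.

The map $K\mapsto K^*$ is a bijection from the invariant cones of $\cA^T$ to those of~$\cA$. It reverses inclusions
and commutes with the change of sign. Hence it takes a minimal cone to a maximal one.
\eop

\heading{4. The primal-dual criterion}

We first recall the algorithm \cite[Algorithm~2]{MP}. All computations are assumed to be exact.

\begin{algorithm}[Primal-Dual Algorithm]\label{alg}
The input is a finite irreducible family~$\cA$.
\smallskip

{\em Initialization.} Halt unless both $\bar A$ and $\bar A^T$ have simple leading eigenvectors. Call them $\bv$ and $\bv^*$,
with signs chosen so that $(\bv^*,\bv)\ge0$. Put $\cU_0=\cV_0=\{\bv\}$ and $\cU_0^*=\cV_0^*=\{\bv^*\}$.
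\smallskip

{\em Iteration $j\ge1$.} Put
$$
\cV_j\ =\ \{A\bx:\ A\in\cA,\ \bx\in\cV_{j-1}\}\setminus\cone\cU_{j-1}\,,\qquad \cU_j\ =\ \cU_{j-1}\cup\cV_j\,,
$$
and define $\cV_j^*,\,\cU_j^*$ in the same way from $\cV_{j-1}^*,\,\cU_{j-1}^*$ and~$\cA^T$.
\smallskip

{\em Stopping criterion.} Halt if $(\bx^*,\bx)<0$ for some $\bx\in\cU_j$, $\bx^*\in\cU_j^*$.
\end{algorithm}

In~\cite{MP} only the pairs with at least one new vector are tested. This is equivalent, since the other
pairs are already known to have nonnegative products. Once the initialization succeeds, we regard the sets
$\cU_j,\,\cU_j^*$ as defined by the recursion for all~$j$. None of them contains the origin.
The following theorem comprises Theorems~4 and~5 of~\cite{MP}.

\begin{theorem}\label{th.main}
A finite irreducible family $\cA$ has no invariant cone if and only if Algorithm~\ref{alg} halts.
If the initialization succeeds, this is also equivalent to each of the following conditions:
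\smallskip

\noindent\textbf{a)} for some $j$, the origin belongs to a $d$-dimensional simplex with all $d+1$ vertices in~$\cU_j$;
\smallskip

\noindent\textbf{b)} for some $j$, there are $\bx\in\cU_j$ and $\bx^*\in\cU_j^*$ with $(\bx^*,\bx)<0$.
\end{theorem}
{\tt Proof.} {\em Suppose there is an invariant cone~$K$.} Apply Theorem~\ref{th.perron} to $\cA,\,K$ and to $\cA^T,\,K^*$.
We see that the initialization succeeds. After changing the sign of $K$ if necessary, we have $\bv\in\inter K$,
and one of the vectors $\pm\bv^*$ lies in~$K^*$. That vector has a positive product with~$\bv$, so it is~$\bv^*$.
Consequently,
$$
\cU_j\ \subset\ K\setminus\{0\}\,,\qquad \cU_j^*\ \subset\ K^*\qquad\text{for all } j.
$$
So b) fails and the algorithm never halts. Since $K\setminus\{0\}$ is convex, a) fails too.
\smallskip

{\em Suppose there is no invariant cone.} If the initialization fails, the algorithm halts, so assume that it succeeds.
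By construction, every $A\in\cA$ maps $\cV_{j-1}$ into $\cone\cU_j$. Hence $\cA$ preserves the wedge
$\bigcup_j\cone\cU_j$, which equals $\re^d$ by Lemma~\ref{l.alt}. Some member of this increasing union contains all the
coordinate vectors and their opposites, so $\cone\cU_j=\re^d$ for some~$j$. Thus
\begin{equation}\label{eq.half}
\text{for every } \by\ne0 \text{ there is } \bx\in\cU_j \text{ with } (\by,\bx)<0\,.
\end{equation}
Taking $\by=\bv^*$ we get b), and the algorithm halts. Moreover, (\ref{eq.half}) means that the origin is an interior
point of $\co\cU_j$. By Carath\'eodory's theorem, it lies in the convex hull of an affinely independent subset of~$\cU_j$.
As $\co\cU_j$ has dimension~$d$, this subset extends to $d+1$ affinely independent points of~$\cU_j$, which gives~a).
\eop

\begin{ex}
{\em In a) one cannot ask for the origin to be interior to the simplex. Let $J$ be the rotation of the plane
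by~$\pi/2$, and let $\cA=\{J,\,-J,\,\diag(1,0)\}$. This family is irreducible and has no invariant cone, since $J^2=-I$.
For $\bv=(1,0)^T$, all the sets $\cU_j$ lie in $\{(\pm1,0)^T,\,(0,\pm1)^T\}$. Every triangle with vertices among
those four points has the origin on a side.}
\end{ex}

\heading{5. An application: undecidability for irreducible families}

The undecidability proof in~\cite{P10} uses matrices with a common invariant subspace, and the irreducible case is left
open in \cite[Section~1.3]{MP}. Lemma~\ref{l.alt} lets us deduce it from a known result on probabilistic automata.
\medskip

\noindent\textbf{Theorem B} (Condon--Lipton~\cite{CL}; see \cite[Theorem~1 and Table~1]{R}).
{\em No algorithm decides, for two given rational row-stochastic matrices $M_1,M_2$, whether the $(2,1)$-entry
of some product of them exceeds~$\frac12$.}

\begin{theorem}\label{th.undec}
No algorithm decides, for a given irreducible triple of integer matrices of arbitrary size, whether it has an invariant cone.
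\end{theorem}

The proof uses two standard devices: Sch\"utzenberger's minimization of a linear representation~\cite{Sch}, and the
addition of a matrix of rank one (cf.~\cite{BT}).
\medskip

\noindent{\tt Proof.} Let $M_1,M_2$ be $n\times n$ matrices as in Theorem~B, and let $\Pi$ range over their products,
including the identity. Put $\bu=(-\frac12,\frac12,\ldots,\frac12)^T$ and $\bw=(0,1,0,\ldots,0)^T$.
Then $(\bw,\Pi\bu)=\frac12-\Pi_{21}$, so it is undecidable whether
\begin{equation}\label{eq.pos}
(\bw,\Pi\bu)\ \ge\ 0\qquad\text{for all }\Pi\,.
\end{equation}
Let $L$ be the span of all $\Pi\bu$, and let $N=\{\bx\in L: (\bw,\Pi\bx)=0\text{ for all }\Pi\}$.
Both subspaces are preserved by $M_1,M_2$. They have computable rational bases, because products of length less than $n$
suffice in their definitions. Also $N\ne L$, since $(\bw,\bu)=\frac12$.
Pass to a rational basis of $L/N$, keeping the notation for the induced matrices, vector and functional.
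The numbers in~(\ref{eq.pos}) do not change. Now the vectors $\Pi\bu$ span the space, and for each $\bx\ne0$
some number $(\bw,\Pi\bx)$ is nonzero.

Put $R=\bu\bw^T$ and $\cA=\{M_1,M_2,R\}$. If a subspace preserved by $\cA$ contains $\bx\ne0$, then it contains all the vectors
$R\Pi\bx=(\bw,\Pi\bx)\bu$. Hence it contains~$\bu$, and so is the whole space. Thus $\cA$ is irreducible.

If (\ref{eq.pos}) holds, then $\cA$ preserves the wedge generated by the vectors~$\Pi\bu$. This wedge lies in a half-space,
so its closure is an invariant cone by Lemma~\ref{l.alt}. Conversely, an invariant cone of $\cA$ is preserved by every
matrix~$\Pi R$. The only possible nonzero eigenvalue of $\Pi R$ is $(\bw,\Pi\bu)$, and by Theorem~A it cannot be negative.
So $\cA$ has an invariant cone exactly when (\ref{eq.pos}) holds. It remains to multiply the three matrices by a positive
common denominator of their entries.
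\eop

\heading{Appendix. Proof of Theorem A}

For completeness, we recall a version of the classical resolvent argument (cf.~\cite{S}).
Let $AK\subset K$ and $\rho=\rho(A)$. Choose $\be$ so that the closed unit ball centered at $\be$ lies in~$K$. For $t>\rho$, put
$$
\bu\ =\ \bu_t\ =\ \sum_{k\ge0}t^{-k-1}A^k\be\ \in\ \inter K\,,\qquad s\ =\ t-\frac1{\|\bu\|}\,.
$$
Then $A\bu=t\bu-\be$, and so $s\bu-A\bu=\be-\bu/\|\bu\|\in K$. It follows that $s\ge0$ and that $A$ maps the set
$B=(\bu-K)\cap(K-\bu)$ into~$sB$. As $K$ is proper, $B$ is the unit ball of a norm. Hence $\rho\le s$,
that is, $\|\bu_t\|\ge1/(t-\rho)$. Divide the equality $A\bu_t=t\bu_t-\be$ by $\|\bu_t\|$ and let $t\downarrow\rho$.
Any limit point of $\bu_t/\|\bu_t\|$ is a leading eigenvector of $A$ in~$K$.
\eop

\begin{thebibliography}{99}

\bibitem{Ben} Y.~Benoist, {\em Automorphismes des c\^ones convexes},
Invent. Math. 141 (2000), 149--193.

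\bibitem{BP} A.~Berman and R.\,J.~Plemmons, {\em Nonnegative matrices in the mathematical sciences},
Academic Press, New York, 1979.

\bibitem{BT} V.\,D.~Blondel and J.\,N.~Tsitsiklis, {\em The boundedness of all products of a pair of matrices is undecidable},
Systems Control Lett. 41 (2000), 135--140.

\bibitem{BZ} M.~Brundu and M.~Zennaro, {\em Invariant multicones for families of matrices},
Ann. Mat. Pura Appl. 198 (2019), 571--614.

\bibitem{CL} A.~Condon and R.\,J.~Lipton, {\em On the complexity of space bounded interactive proofs},
Proc. 30th IEEE Symposium on Foundations of Computer Science (1989), 462--467.

\bibitem{GP} N.~Guglielmi and V.\,Yu.~Protasov, {\em Exact computation of joint spectral characteristics of linear operators},
Found. Comput. Math. 13 (2013), 37--97.

\bibitem{KR} M.\,G.~Krein and M.\,A.~Rutman, {\em Linear operators leaving invariant a cone in a Banach space},
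Uspekhi Mat. Nauk 3 (1948), no.~1, 3--95.

\bibitem{MP} T.~Mejstrik and V.\,Yu.~Protasov, {\em Constructive solution of the common invariant cone problem},
arXiv:2505.01229 (2025).

\bibitem{P10} V.\,Yu.~Protasov, {\em When do several linear operators share an invariant cone?},
Linear Algebra Appl. 433 (2010), 781--789.

\bibitem{RSS} L.~Rodman, H.~Seyalioglu, and I.\,M.~Spitkovsky, {\em On common invariant cones for families of matrices},
Linear Algebra Appl. 432 (2010), 911--926.

\bibitem{R} G.~Rote, {\em Probabilistic finite automaton emptiness is undecidable},
arXiv:2405.03035 (2024).

\bibitem{S} H.\,H.~Schaefer, {\em Banach lattices and positive operators},
Springer, Berlin, 1974.

\bibitem{Sch} M.\,P.~Sch\"utzenberger, {\em On the definition of a family of automata},
Information and Control 4 (1961), 245--270.

\bibitem{V} J.\,S.~Vandergraft, {\em Spectral properties of matrices which have invariant cones},
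SIAM J. Appl. Math. 16 (1968), 1208--1222.

\end{thebibliography}

\end{document}
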